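\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{The gaussian tail of the collision estimator,\\ by removing two keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong, Birget and Man used Talagrand's inequality to obtain a gaussian tail
for the empirical collision probability of a hash function. We give a
self-contained one-page proof of their theorem, with smaller constants.
Removing two keys from the table yields a recurrence for the tail
probability, and an induction solves it. The proof needs no concentration
inequality, no moment generating function and no variance computation.
It also applies to small load factors.
\end{abstract}

\section{Introduction}

We work in the model of Hong, Birget and Man \cite{HBM}. A fixed hash function
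$h: U \to \{1, \ldots, n\}$ assigns one of $n$ {\it slots} to each {\it key}
of a finite set $U$. The table receives a sequence $x = (x_1, \ldots, x_m)$ of
$m \geq 2$ keys, drawn independently from one arbitrary distribution on $U$.
The {\it load factor} is $L = m/n$.

Let $p_i$ be the probability that a key lands in slot $i$, and let $\|p\|$ be
the euclidean norm of $p = (p_1, \ldots, p_n)$. For $j \neq l$ we say that
$x_j$ and $x_l$ {\it collide} if $h(x_j) = h(x_l)$, whether or not
$x_j = x_l$. This event has probability $\|p\|^2$, the {\it collision
probability} of $h$. Since the $p_i$ add up to $1$, we have
$\frac{1}{n} \leq \|p\|^2 \leq 1$.

\bigskip

\noindent {\bf Notation.} \ Let $k_i(x)$ be the number of indices $j$ with
$h(x_j) = i$. The {\it empirical collision probability} is
\[ C \ = \ \sum_{i=1}^n \frac{k_i(x)(k_i(x)-1)}{m(m-1)} . \]
It is the fraction of the ordered pairs $(j,l)$, $j \neq l$, for which $x_j$
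and $x_l$ collide. We put $Y = \sqrt{C}$, so that $0 \leq Y \leq 1$.

\bigskip

\noindent {\bf Estimating the collision probability}

\medskip

\noindent
Goldreich and Ron \cite{GR} bounded the relative error of $C$, as an estimator
of $\|p\|^2$, with a polynomial tail. The main theorem of \cite{HBM} gives a
gaussian tail when the load factor is large.

\begin{thm} \label{Main}
{\rm (Hong, Birget and Man \cite[Theorem 1.4]{HBM}).} \
Let $n > 24$, $0 < \epsilon < \frac{1}{3}$, $\delta > 0$, $s > 0$, and
$m = \epsilon^{-2} n^{1+\delta}$. Then
\[ {\sf P} \left\{ \left| \frac{C}{\|p\|^2} - 1 \right| \leq
\epsilon \left( 3 + \frac{6s}{n^{\delta/2}} + \frac{5s^2\epsilon}{n^{\delta}}
\right) \right\} \ \geq \ 1 - \frac{10}{9} \, e^{-s^2/4} . \]
\end{thm}

\noindent We prove it in the following form, in which $n$ does not appear.

\begin{thm} \label{Root}
For all $m \geq 2$ and $t \geq 0$,
\[ {\sf P} \left\{ \big| \, Y - \|p\| \, \big| > t + \frac{4}{m} \right\}
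\ \leq \ e^{-mt^2/4} . \]
\end{thm}

\noindent The choice $t = s/\sqrt{m}$ will give Theorem \ref{Main}, with the
constants $6$, $5$, $\frac{10}{9}$ lowered to $4$, $1$, $1$.

By changing one estimate in the proof we also get an exponential tail in the
setting of Goldreich and Ron, where the load factor may tend to $0$. This is
not needed for Theorem \ref{Main}.

\begin{thm} \label{Small}
For all $m \geq 2$ and $u \geq 0$,
\[ {\sf P} \left\{ \left| \frac{Y}{\|p\|} - 1 \right| >
u + \frac{4}{m\|p\|} \right\}
\ \leq \ \exp \left( - \frac{m \|p\| \, u^2}{4(1+u)} \right) . \]
In particular, if $m = n^{1/2+\beta+\lambda}$ with $n^{\beta} \geq 100$ and
$\lambda \geq 0$, then
\[ {\sf P} \left\{ \left| \frac{C}{\|p\|^2} - 1 \right| \leq
\frac{3}{n^{\beta/2}} \right\} \ \geq \ 1 - e^{-n^{\lambda}/5} . \]
\end{thm}

Let us compare with the earlier proofs. The one in \cite{HBM} takes a set of
probability $\frac{9}{10}$ from the theorem of Goldreich and Ron, enlarges it
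by Talagrand's convex distance inequality \cite{Ta}, and estimates $C$ on the
enlarged set.

The shortest earlier route that we know is Hoeffding's blocking argument
\cite[Section 5]{Ho}, combined with Bernstein's inequality. Its use for
collision counts is pointed out in \cite[Section 1.3]{Sk26}, and the general
inequality is derived in \cite[Section 3]{Pi}. There one writes $C$ as an
average, over all permutations of the keys, of sums of independent variables.
One then applies Jensen's inequality, bounds a moment generating function,
optimizes a parameter, and estimates and inverts the resulting exponent. Our
proof has none of these steps. Blocking also gives an exponent proportional
to $m\|p\|^2$ rather than $m\|p\|$, so it does not yield Theorem \ref{Small}.

Exponents proportional to $m\|p\|$ are due to Sk\'orski. He obtained them
first from negative dependence, decoupling and moment inequalities
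\cite{Sk20}, and then from the concentration inequality for self-bounding
functions \cite[Theorem 2]{Sk26}. Up to constants, therefore, the bounds above
are known; our contribution is the proof.

That proof combines two existing ideas. The first is {\it size biasing}, which
here means conditioning on the collision of one given pair; it is a standard
tool in Poisson approximation \cite{BHJ}. Ghosh and Goldstein \cite{GG} showed
that a random variable is concentrated if size biasing moves it by a bounded
amount, and Arratia and Baxendale \cite{AB} sharpened this by iterating a
recurrence for the tails. Lemma \ref{Step} is modeled on their recurrence.
A direct application to the number of collisions is too weak, because two
keys can take part in about $2m$ collisions. The second idea is that deleting
a key changes the {\it square root} of that number by at most a constant;
Sk\'orski \cite{Sk26} uses this for a smoothed root. Our observation is that
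the recurrence still works if one biases by $C$ but measures the displacement
of $\sqrt{C}$.

\bigskip

\noindent {\bf The average search time of a user}

\medskip

\noindent
Suppose that collisions are resolved by chaining, and that a user directs a
fraction $v_i$ of all searches to slot $i$, where $\sum_i v_i = 1$. A search
costs the length of the chain, so the user's average search time
${\rm AST}(v,x)$ is at most $\sum_i v_i k_i(x)$. Theorem \ref{Root} gives a
slightly sharper form of the application in \cite[Corollary 1.8]{HBM}.

\begin{cor} \label{Search}
For all $m = Ln \geq 16$ and $s > 0$,
\[ {\sf P} \left\{ {\rm AST}(v,x) \leq L \, n \, \|v\| \, \|p\|
\left( 1 + \frac{1+s}{\sqrt{L}} \right) + 1 \right\}
\ \geq \ 1 - e^{-s^2/4} . \]
\end{cor}

\section{Proofs}

\subsection{A recurrence for the tail: Proof of Theorems \ref{Root}
and \ref{Main}}

For $t \geq 0$ we write
\[ G(t) = {\sf P} \left\{ \big| \, Y - \|p\| \, \big| > t \right\},
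\qquad \mbox{and we put} \qquad d = \frac{4}{m} . \]
Remove the first two keys. Let $Q$ be the number of ordered colliding pairs
among the remaining keys $x_3, \ldots, x_m$, and let
$Z = \sqrt{Q/(m(m-1))}$.

\begin{lem} \label{TwoKeys}
\ $Z \leq Y \leq Z + d$.
\end{lem}
{\bf Proof.} \ If a slot holds $k \geq 1$ of the remaining keys, then
$(k-1)^2 \leq k(k-1) \leq Q$. So $x_1$ and $x_2$ each collide with at most
$\sqrt{Q} + 1$ remaining keys, and possibly with each other. Hence the number
of ordered colliding pairs in $x$ lies between $Q$ and
\[ Q + 4(\sqrt{Q} + 1) + 2 \ \leq \ (\sqrt{Q} + \sqrt{6})^2 . \]
Divide by $m(m-1)$, take square roots, and use
$\frac{6}{m(m-1)} \leq \frac{12}{m^2} \leq d^2$. \ \ \ $\Box$

\begin{lem} \label{Step}
For all $t \geq 0$, \ $G(t+d) \leq e^{-2t} \, G(t)$.
\end{lem}
{\bf Proof.} \ Let $D$ be the event that $x_1$ and $x_2$ collide. It has
probability $\|p\|^2$ and is independent of $Z$. Now $Y^2$ is the average of
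the indicators ${\bf 1}(h(x_j) = h(x_l))$ over $j \neq l$, and permuting the
keys changes neither $Y$ nor the distribution of $x$. So for every interval
$I$,
\[ {\sf E} \big[ \, Y^2 \, {\bf 1}(Y \in I) \, \big] \ = \
{\sf P} \{ D, \ Y \in I \} . \]
Together with Lemma \ref{TwoKeys}, this gives for every $a > 0$
\begin{align}
a^2 \, {\sf P}\{Y > a\} &\leq {\sf P}\{D, \, Y > a\}
 \leq {\sf P}\{D, \, Z > a-d\} \leq \|p\|^2 \, {\sf P}\{Y > a-d\},
 \label{Up} \\
a^2 \, {\sf P}\{Y < a\} &\geq {\sf P}\{D, \, Y < a\}
 \geq {\sf P}\{D, \, Z < a-d\} \geq \|p\|^2 \, {\sf P}\{Y < a-d\}.
 \label{Down}
\end{align}
In each line the second step uses $Y \leq Z+d$, and the third uses
independence and $Z \leq Y$. We deduce that
\begin{align*}
{\sf P}\{Y > \|p\| + t + d\} &\ \leq \ e^{-2t} \, {\sf P}\{Y > \|p\| + t\}, \\
{\sf P}\{Y < \|p\| - t - d\} &\ \leq \ e^{-2t} \, {\sf P}\{Y < \|p\| - t\}.
\end{align*}
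For the first inequality let $a = \|p\| + t + d$. If $a \geq 1$, the left side
is $0$. Otherwise use (\ref{Up}) and
$\|p\|/a = 1 - (t+d)/a \leq 1-t \leq e^{-t}$.
For the second let $a = \|p\| - t$. If $a \leq 0$, the left side is $0$.
Otherwise use (\ref{Down}) and $a/\|p\| = 1 - t/\|p\| \leq 1-t \leq e^{-t}$.
The lemma is the sum of the two inequalities. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{Root}.} \
We show that $G(t+d) \leq e^{-t^2/d}$, by induction on $\lfloor t/d \rfloor$.
If $t < d$, Lemma \ref{Step} gives $G(t+d) \leq e^{-2t} \leq e^{-t^2/d}$.
If $t \geq d$, the lemma and the induction hypothesis give
\[ G(t+d) \ \leq \ e^{-2t} \, e^{-(t-d)^2/d} \ = \ e^{-t^2/d - d}
\ \leq \ e^{-t^2/d} . \qquad \Box \]

\medskip

\noindent {\bf Proof of Theorem \ref{Main}.} \
The hypotheses imply $m \geq 16$, so $4/m \leq 1/\sqrt{m}$. Take
$t = s/\sqrt{m}$ in Theorem \ref{Root} and divide by $\|p\| \geq 1/\sqrt{n}$.
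With probability at least $1 - e^{-s^2/4}$ we obtain
\begin{equation} \label{Relative}
\left| \frac{Y}{\|p\|} - 1 \right| \ \leq \ w, \qquad \mbox{where} \quad
w = \frac{1+s}{\sqrt{L}} .
\end{equation}
Since $1/\sqrt{L} = \epsilon \, n^{-\delta/2} \leq \epsilon < 1$, this implies
\[ \left| \frac{C}{\|p\|^2} - 1 \right| \ \leq \ 2w + w^2
\ \leq \ \frac{3+4s}{\sqrt{L}} + \frac{s^2}{L}
\ \leq \ \epsilon \left( 3 + \frac{4s}{n^{\delta/2}} +
\frac{s^2 \epsilon}{n^{\delta}} \right) . \qquad \Box \]

\subsection{Small load factors and average search time}

\noindent {\bf Proof of Theorem \ref{Small}.} \
Put $b = (1+u)\|p\|$ and let $0 \leq t \leq u\|p\|$. The two ratios at the end
of the proof of Lemma \ref{Step}, namely
\[ \frac{\|p\|}{\|p\| + t + d} \qquad \mbox{and} \qquad
\frac{\|p\| - t}{\|p\|} , \]
are both at most $1 - t/(\|p\|+t) \leq e^{-t/b}$. Hence
$G(t+d) \leq e^{-2t/b} \, G(t)$ for these $t$. The same induction, with every
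exponent divided by $b$, gives $G(t+d) \leq e^{-t^2/(bd)}$. The case
$t = u\|p\|$ is the first claim.

For the second claim take $u = n^{-\beta/2} \leq \frac{1}{10}$. Then
$m\|p\| \geq n^{\lambda}/u^2$, so the first claim shows that
$|Y/\|p\| - 1| \leq u + 4u^2 \leq 1.4\,u$ with probability at least
$1 - e^{-n^{\lambda}/5}$. In that event
$|C/\|p\|^2 - 1| \leq 2.8\,u + 1.96\,u^2 \leq 3u$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Corollary \ref{Search}.} \
Every integer $k \geq 0$ satisfies $k \leq 1 + \sqrt{k(k-1)}$. So the
Cauchy--Schwarz inequality gives
\[ {\rm AST}(v,x) \ \leq \ 1 + \sum_{i=1}^n v_i \sqrt{k_i(x)(k_i(x)-1)}
\ \leq \ 1 + m \, \|v\| \, Y . \]
Now apply (\ref{Relative}), whose derivation used only $m \geq 16$.
\ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ By Lemma \ref{TwoKeys} and symmetry, changing one
key moves $Y$ by at most $d$, so one could also appeal to the bounded
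differences inequality. That would bring in a martingale and its exponential
moments. It would also give concentration around ${\sf E}\,Y$, which would
still have to be compared with $\|p\|$. Inequalities (\ref{Up}) and
(\ref{Down}) replace both steps: the ratio of $a^2$ to $\|p\|^2$ locates the
center and gives the rate of decay.

\end{document}
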